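# Uncertainty Quantification for Per-Request Fairness in Two-Stage Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The second stage of a recommender system cannot serve a group of items on a request for which the first stage has passed it no relevant item from that group. Existing first-stage guarantees from click data control the average number of relevant candidates, which does not limit how often this happens. In this paper, we determine how much logged feedback is needed to control this frequency with near-optimal candidate sets, with no assumption on the relevance distribution. For $K$ disjoint groups and independent examination with propensity $\gamma<1/2$, the number of requests is

$$
\exp\Theta\!\left(\left(\frac{K^{2-3\gamma}}{(\ln K)^{1-\gamma}}\right)^{1/(4-5\gamma)}\right).
$$

The exponent of $K$ moves continuously from $1/3$ to $1/2$ as $\gamma$ falls from $1/2$ to $0$. We give a threshold selection rule that attains this rate and prove that no rule does better. Both bounds come from a composition argument for arbitrary feedback channels. If detecting a failure probability $\eta$ in one group takes about $\eta^{-s}$ requests, then certifying $K$ groups jointly takes $\exp\Theta(K^{(s-1)/(2s-1)})$. We also determine the exponent for larger quotas and for overlapping groups, and how far the union bound over groups can be improved.

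## 1 Introduction

Large recommender systems first reduce the item pool to a small candidate set and then rank the candidates with a more expensive model. Wang and Joachims [1] observed that the first stage can make fair recommendation impossible by passing on too few relevant items from some group. Motivated by the Rooney rule, they select the top-scored items of each group and calibrate the thresholds from logged clicks. Their guarantee is distribution-free and allows arbitrary dependence between the relevances of items.

That guarantee concerns the *expected* number of relevant candidates, whereas the second stage works on one request at a time. For example, suppose a marketplace retrieves ten products from small businesses. In one market, exactly one of the ten is relevant on every request. In another, all ten are relevant on a tenth of the requests and none is relevant otherwise. The expected number is one in both markets. In the second, however, the candidate set is beyond repair 90% of the time.

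In this paper, we study the probability that some group has no relevant candidate. Bounding it separately for each group and adding the bounds loses a factor of up to $K$. The loss is largest when groups fail together, for instance on difficult queries, and it can inflate the candidate set by an arbitrary factor. We ask how much click data is needed to avoid it.

**Contributions.** We determine the logarithm of the sample complexity up to a constant factor for every fixed propensity (Theorem 1). With less data, every fair rule returns half of all available items on an instance where $O(\ln^2K)$ items per group would suffice. We also reduce the joint problem for an arbitrary per-group click model to a testing problem for a single group (Theorem 2). The main new tool is a product estimator whose bias–variance trade-off varies analytically with a complex parameter. Finally, we treat larger quotas, the trade-off against the union bound, and overlapping groups (Theorems 3–5).

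## 2 Further Related Work

Selecting thresholds from confidence bounds follows [1, 2], and Joshi et al. [3] treat several risks at once. Anthony and Salehzadeh Nobari [4] study audits of candidate generation in which relevance labels can be requested. With clicks, inverse propensity weighting handles metrics that are additive over items [5]. The probability we study is not additive.

The closest mathematical work is on population recovery [6, 7]. Polyanskiy, Suresh and Wu [8] and De, O'Donnell and Servedio [9] study the probability that a random string is zero, observed through erasures or bit flips. Their erasure problem corresponds to a single group. Their bit-flip problem, with rate $\exp\Theta(K^{1/3})$, is a close analogue of $K$ groups with one item each. The case $\gamma\ge1/2$ of Theorem 1 follows by their methods. For $\gamma<1/2$ the two problems are nested, and a single group has no bounded unbiased estimator. To our knowledge, neither the resulting rate nor a composition theorem for general channels was known.

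We borrow several tools. Analytic continuation from a short arc is used in [8, 9], following Borwein and Erdélyi [10], and our integral formula is of Carleman type [11]. Our single-group constructions adapt the circle geometry of [7–9]. Proposition 3 is a one-sided variant of the duality between testing and estimation [12, 13]. The lower bound uses a variant of Špalek's dual polynomial [14] and a standard moment-matching expansion [15]. It composes distributions in the spirit of the AND–OR lower bounds [16, 17].

## 3 Per-Request Fairness in the First Stage

There are $K$ groups of items, disjoint until Section 5.3. Each request consists of a query and a binary relevance vector, drawn independently of other requests from an arbitrary distribution $P$. A fixed relevance model ranks the items of each group. The threshold policy $\mathbf t\in[t^{\max}]^K$ selects the top $t_g$ items of group $g$ and has size $|\mathbf t|=\sum_g t_g$.

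A group is *starved* on a request if none of its selected items is relevant. Let

$$
\rho(\mathbf t)=\Pr(\text{some group is starved under }\mathbf t).
$$

The decision maker specifies levels $0<\delta'<\delta<1$ and a failure probability $\alpha\le1/4$. We make two assumptions.

**Assumption 1.** $\rho(t^{\max},\dots,t^{\max})\le\delta$.

**Assumption 2.** Given a logged request and its presentation, the top $t^{\max}$ items of all groups are examined independently, with known propensities of at least $\gamma$. An item is clicked exactly when it is examined and relevant.

Independence holds in the position-based model used in the experiments of [1], although their theory does not need it. Here some assumption on joint examination is necessary. If users examine one uniformly random item, the two markets of Section 1 can produce identical click distributions.

By keeping a click of propensity $p$ with probability $\gamma/p$, we may assume that every propensity equals $\gamma$. A group with $N$ relevant candidates then receives $\mathrm{Bin}(N,\gamma)$ clicks on its candidates.

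A selection rule maps $m$ logged requests to a policy $\hat{\mathbf t}$. We call it *fair* if $\rho(\hat{\mathbf t})\le\delta$ with probability at least $1-\alpha$, for every $P$ satisfying Assumption 1. We call it *near-optimal* if, in the same sense,

$$
|\hat{\mathbf t}|\le \mathrm{OPT}:=\min\{|\mathbf t|:\rho(\mathbf t)\le\delta'\},
$$

where $\min\emptyset=\infty$. Throughout, $c$ and $C$ are positive constants that may change between occurrences and depend only on the parameters declared fixed.

## 4 Fair and Near-Optimal Threshold Selection

In this section, we first state the selection rule and its guarantee. We then develop upper and lower bounds for general feedback, and finally evaluate them under Assumption 2.

### 4.1 Threshold Selection Rule

Let $\varepsilon=(\delta-\delta')/5$. Suppose that for each $\mathbf t$ we have a statistic $H$ of one request's feedback with

$$
|\mathbb EH-(1-\rho(\mathbf t))|\le\varepsilon,\qquad \mathbb EH^2\le M, \tag{1}
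$$

where $M\ge1$. Put $\alpha'=\alpha/(t^{\max})^K$. For $m\ge C\ln(1/\alpha')$, the median-of-means estimate $\hat H$ is within $w=C\sqrt{M\ln(1/\alpha')/m}$ of $\mathbb EH$ with probability at least $1-\alpha'$ [18]. Define $\hat\rho^+(\mathbf t)=1-\hat H+\varepsilon+w$, and set $\hat\rho^+=1$ for smaller $m$. The rule is

$$
\hat{\mathbf t}\in\arg\min\{|\mathbf t|:\hat\rho^+(\mathbf t)\le\delta\}, \tag{2}
$$

with every threshold set to $t^{\max}$ if no policy qualifies.

By a union bound over policies, this rule is fair for every $m$. When $w\le\varepsilon$, the same event gives $\hat\rho^+\le\rho+4\varepsilon$ for all policies. The rule is therefore near-optimal once

$$
m\ge CM\varepsilon^{-2}K\ln(t^{\max}/\alpha). \tag{3}
$$

The difficulty is to make $M$ small. Let $a=\max\{1,(1-\gamma)/\gamma\}$. Let $\Lambda=\ln K$ if $\gamma<1/2$ and $\Lambda=1$ otherwise. Define

$$
D_\gamma=\left(\frac{K^{2a-1}}{\Lambda^a}\right)^{1/(4a-1)},\qquad \beta=\frac{2a-1}{4a-1}.
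$$

Thus $D_\gamma=K^{1/3}$ for $\gamma\ge1/2$, and $\beta=(2-3\gamma)/(4-5\gamma)$ for $\gamma\le1/2$.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $0<\delta'<\delta<1$. For all sufficiently large $K$:*

1. *With a suitable statistic $H$, rule (2) is fair for every $m$, and it is near-optimal for $m\ge e^{CD_\gamma}\ln(t^{\max}/\alpha)$.*
2. *Let all propensities equal $\gamma$, let $t^{\max}>t_0:=\lceil C\ln^2K\rceil$, and let $m\le e^{cD_\gamma}$. There is a distribution with $\mathrm{OPT}\le Kt_0$ on which every fair rule returns $|\hat{\mathbf t}|\ge Kt^{\max}/2$ with probability at least $1/2$.*

The proof is in Section 4.5.

### 4.2 Confidence Bounds from User Feedback

We now allow general feedback. Each group has a state $\theta$ in a finite set, and some states are designated as starved. The group emits a finite-valued observation from a known channel $W(\cdot\mid\theta)$. Observations of different groups are independent given the states, while the joint distribution of the states is arbitrary. This covers position-based, cascade and trust-bias models whenever the groups' lists are browsed separately.

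Let $S$ be the number of starved groups. If each group had an unbiased estimator $Y_g$ of its starvation indicator, then $\prod_g(1-(1-z)Y_g)$ would have mean $z^S$. Its variance is manageable near $z=1$, and analytic continuation to $z=0$ recovers $\mathbf 1\{S=0\}$.

With biased estimators, the value at $z=0$ is accurate only if each bias is $O(1/K)$. Such estimators can have too much variance to use near $z=1$. We therefore let the estimator itself depend analytically on $z$, so that it has low variance near $z=1$ and low bias at $z=0$.

**Proposition 1.** *Let $\kappa\in(0,1]$, $\varepsilon\in(0,1)$ and $D\ge1$. Put $d_j=2^{-j}D$, let $J$ be the least integer with $d_J^2\le\varepsilon/16$, and let $0=\lambda_0\le\dots\le\lambda_J$. Suppose each group has real statistics $Y_0,\dots,Y_J$ of its observation such that*

$$
\begin{aligned}
\mathbb E_\theta Y_j&=\kappa, & \operatorname{Var}_\theta Y_j&\le9\kappa d_je^{\lambda_j} &&\text{if }\theta\text{ is starved},\\
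|\mathbb E_\theta Y_j|&\le4d_j^2/K, & \operatorname{Var}_\theta Y_j&\le9d_j^3e^{\lambda_j}/K &&\text{otherwise}.
\end{aligned}\tag{4}
$$

*Let $T=D+\lambda_J+(\sum_jd_j^2\lambda_j^2)^{1/2}$. Then there is a statistic $H$ such that, given any state vector,*

$$
|\mathbb EH-(1-\kappa)^S|\le\varepsilon,\qquad \mathbb EH^2\le\exp\bigl(CT\ln(2/\varepsilon)\bigr).
$$

*Here $C$ is absolute and $0^0=1$.*

The proof in Appendix A gives $H$ as an explicit one-dimensional integral. Taking $\kappa=1$ yields (1).

### 4.3 Limits of User Feedback

In this subsection and the next, all groups have the same channel. It has a single starved state $0$, such as the all-irrelevant pattern, and at least one other state. Write $W\mu$ for the law of the observation when the state has law $\mu$. Define

$$
\Delta(p,p')=\sum_x\frac{(p(x)-p'(x))^2}{2(p(x)+p'(x))},\qquad
h(\eta)=\min_{\mu(0)=0,\ \mu'(0)\ge\eta}\Delta(W\mu,W\mu').
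$$

The divergence $\Delta$ is jointly convex and within constant factors of the squared Hellinger distance. Up to constants, $1/h(\eta)$ is the number of requests needed to distinguish a group that is never starved from one that is starved with probability at least $\eta$ [19]. Mixing $\mu'$ with $\mu$ and using convexity shows that

$$
h(\eta)/\eta\ \text{ is nondecreasing.} \tag{5}
$$

Set $R=7/\delta'$, $x_\delta=2\ln(2/(1-\delta))$ and $A=Rx_\delta$.

**Lemma 1.** *For each integer $d\ge1$, there are distributions $\pi_0,\pi_1$ on $[0,Rd^2]$ with equal moments up to order $d$, such that $\pi_0(\{0\})\ge1-\delta'$ and $\pi_1$ is supported on $[1,Rd^2]$.*

*Proof.* Take the $d+2$ nodes $0,1,R,4R,\dots,d^2R$. Give them divided-difference weights $c_x\propto\prod_{y\ne x}(x-y)^{-1}$, scaled so that $c_0=1$. These weights annihilate polynomials of degree at most $d$, and $c_1<0$. Moreover,

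$$
|c_{Rj^2}|=\frac1{Rj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{Rj^2}.
$$

These bounds sum to less than $7/R=\delta'$. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $c$. ∎

**Proposition 2.** *Let $d\ge1$ be an integer with $\eta:=Ad^2/K\le1$ and $eKh(\eta)\le d/2$. There are two laws $P_0,P_1$ of the state vector such that:*

- *under $P_0$, some group is starved with probability at most $\delta'$;*
- *under $P_1$, each set of at least $K/2$ groups contains a starved group with probability greater than $\delta$;*
- *the laws of one request's feedback have total variation distance at most $(eKh(\eta)/d)^{d/2}$.*

*Proof.* Let $\mu,\mu'$ attain $h=h(\eta)$. Under $P_i$, draw $x\sim\pi_i$, put $y=x/(Rd^2)$, and draw the states independently from $(1-y)\mu+y\mu'$.

If $x=0$, no group is starved. If $x\ge1$, each group is starved with probability at least $x_\delta/K$. Any set of at least $K/2$ groups then contains a starved group with probability at least $1-e^{-x_\delta/2}>\delta$. This proves the first two claims.

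Let $\bar p=(W\mu+W\mu')/2$ and $\xi=(W\mu'-W\mu)/(2\bar p)$. Under $\bar p$, the function $\xi$ has mean $0$ and second moment $h$. Under $P_i$, the density of the observations $X_1,\dots,X_K$ with respect to $\bar p^{\otimes K}$ is

$$
\sum_{I\subseteq[K]}\mathbb E_{\pi_i}\bigl[(2y-1)^{|I|}\bigr]\prod_{g\in I}\xi(X_g).
$$

The products are orthogonal, with squared norms $h^{|I|}$. The coefficients for $i=0$ and $i=1$ agree when $|I|\le d$ and differ by at most $2$ otherwise. By Cauchy–Schwarz,

$$
\mathrm{TV}^2\le\sum_{j>d}\binom Kjh^j\le\sum_{j>d}(eKh/d)^j\le(eKh/d)^d. \qquad\blacksquare
$$

### 4.4 Sample Complexity for Arbitrary Click Models

The same function $h$ also supplies the estimators that Proposition 1 requires. The next proposition is proved in Appendix B.

**Proposition 3.** *If $0<\eta\le1/4$ and $h(\eta)>0$, there is a statistic $Y$ with $\mathbb E_0Y=1$ such that, for every $\theta\ne0$,*

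$$
|\mathbb E_\theta Y|\le4\eta,\qquad \mathbb E_\theta Y^2+\eta\,\mathbb E_0Y^2\le9\eta^2/h(\eta).
$$

For a given candidate set, let $m^\star$ be the least number of requests with which a test can distinguish $\rho\le\delta'$ from $\rho>\delta$ with error probability at most $1/3$. Define

$$
\lambda(d)=\max\left\{0,\ \ln\frac{d}{K\,h(d^2/K)}\right\}\quad\text{for }0<d<\sqrt K/2,
$$

and $\lambda(d)=0$ for larger $d$. By (5), $\lambda$ is nonincreasing. With $\sup\emptyset=0$, put

$$
\Phi_x=\sup\{d(1+\lambda(d)):d\ge x,\ \lambda(d)>0\}.
$$

**Theorem 2.** *There are constants $c,C$, depending only on $\delta$ and $\delta'$, such that for every channel and every $K\ge2$,*

$$
c\,\Phi_C-\ln3\ \le\ \ln m^\star\ \le\ C\sqrt{\ln K}\,(1+\Phi_c).
$$

*Suppose further that the channel, which may depend on $K$, has $h(\eta)=\Theta(\eta^s)$ uniformly on $[c^2/K,1/4]$ for a fixed $s>1$. Then*

$$
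\ln m^\star=\Theta\bigl(K^{(s-1)/(2s-1)}\bigr).
$$

*Proof.* For the lower bound, take any $d_*\ge e^2A$ with $\lambda(d_*)>0$, and put $d=\lfloor d_*/(e^2A)\rfloor$. By (5),

$$
\frac{eKh(Ad^2/K)}d\le\frac{eAd}{d_*}\,e^{-\lambda(d_*)}\le e^{-1-\lambda(d_*)}.
$$

A successful test needs $m\cdot\mathrm{TV}\ge1/3$. Proposition 2 therefore gives $\ln(3m^\star)\ge d_*(1+\lambda(d_*))/(4e^2A)$.

For the upper bound, take $\varepsilon=(\delta-\delta')/5$ and $c\le\sqrt\varepsilon/8$. We may assume $\Phi_c<\infty$. Apply Proposition 1 with $\kappa=1$, $D=1+2\Phi_c$ and $\lambda_j=\lambda(d_j)$. Then $\lambda_0=0$ and $d_J\ge c$. Take $Y_j$ from Proposition 3 at $\eta=d_j^2/K$ when this is below $1/4$, and take $Y_j\equiv1$ otherwise. Condition (4) holds.

Only $O(\ln K)$ of the $\lambda_j$ are nonzero, and each satisfies $d_j\lambda_j\le\Phi_c$. Hence $T\le C\sqrt{\ln K}(1+\Phi_c)$. Averaging $H$ over requests and applying Chebyshev's inequality gives the test.

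In the power-law case, put $D_s=K^{(s-1)/(2s-1)}$. We have $\lambda(d_*)>0$ when $d_*$ is a small constant multiple of $D_s$, which gives the lower bound. Taking $D$ to be a large constant multiple of $D_s$ gives $\lambda_j\le(2s-1)j\ln2$. Then $T=O(D)$, which gives the upper bound. ∎

Binary bit-flip noise has $s=2$, and Theorem 2 recovers the exponent $1/3$ of [8, 9]. Binary erasures have $s=1$, for which the same upper-bound argument gives $m^\star=O(1)$.

### 4.5 Asymptotic Analysis under Independent Examination

For clicks, the relevant exponent is $s=2a$, with a logarithmic correction when $\gamma<1/2$. The following proposition is proved in Appendix C.

**Proposition 4.** *Fix $\gamma<1/2$ and an integer $u\ge1$. For all sufficiently small $\eta$:*

*(a) There is a function $Y$ on the nonnegative integers, equal to $1$ on $\{0,\dots,u-1\}$, such that*

$$
|\mathbb EY(\mathrm{Bin}(N,\gamma))|\le\eta\ \text{ for all }N\ge u,\qquad |Y|\le C\eta^{1-a}\bigl(\ln(1/\eta)\bigr)^{(u-3/2)a}.
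$$

*(b) For $t\ge C\ln^2(1/\eta)$, the channel $N\mapsto\mathrm{Bin}(N,\gamma)$ on $\{0,\dots,t\}$ has $h(\eta)\le C(\eta^2\ln(1/\eta))^a$.*

For $\gamma\in[1/2,1)$, the counterparts are immediate. The function $Y(x)=(1-1/\gamma)^x$ is bounded by $1$ and has mean $\mathbf 1\{N=0\}$. Comparing $N\equiv1$ with $N\sim\mathrm{Bernoulli}(1-\eta)$ gives $h(\eta)\le C\eta^2$.

*Proof of Theorem 1.* For part 1, take $\kappa=u=1$ and $D=C_1D_\gamma$. Let $Y_j$ be the function above with bias at most $\eta_j=4d_j^2/K$, applied to the number of clicks on the group's candidates.

On a starved group, $Y_j=1$ deterministically. Since $\beta<1/2$, we have $\ln(1/\eta_j)=\Theta(\ln K)$ for all $j\le J$. On every other group, therefore,

$$
\operatorname{Var}Y_j\le C\eta_j^{2-2a}\Lambda^{-a}\le C\,\frac{d_j^3}K\left(\frac{D_\gamma}{d_j}\right)^{4a-1}. \tag{6}
$$

For a large constant $C_1$, condition (4) holds with $\lambda_j=(4a-1)j\ln2$. Then $T=O(D_\gamma)$, so (1) holds with $M=e^{CD_\gamma}$. Part 1 follows from (3).

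For part 2, apply Proposition 2 to the binomial channel on $\{0,\dots,t_0\}$, with $d=\lfloor c_1D_\gamma\rfloor$. For a small constant $c_1$, the bound on $h$ gives

$$
eKh(Ad^2/K)/d\le C(d/D_\gamma)^{4a-1}\le1/e.
$$

We turn $P_0$ and $P_1$ into request distributions with a single query. If group $g$ has state $N_g$, make a uniformly random set of $N_g$ of its top $t_0$ items relevant. Make its item at rank $t^{\max}$ relevant as well, and no others. Assumption 1 holds for both distributions. Given the click counts on the top $t_0$ items, the remaining feedback has the same law under both. The total variation distance per request is thus at most $e^{-d/2}$.

Under $P_0$, we have $\mathrm{OPT}\le Kt_0$. Under $P_1$, every policy with at least $K/2$ thresholds below $t^{\max}$ has $\rho>\delta$. A fair rule therefore returns $|\hat{\mathbf t}|\ge Kt^{\max}/2$ with probability at least $3/4$ under $P_1$. Under $P_0$, it does so with probability at least $3/4-me^{-d/2}\ge1/2$. ∎

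## 5 Extensions

### 5.1 What if each group needs several relevant items?

**Theorem 3.** *Fix $u\ge1$, and call a group starved if it has fewer than $u$ relevant candidates. Both parts of Theorem 1 hold with $D_\gamma$ replaced by quantities of order $K^{\beta+o(1)}$.*

*Proof.* For the lower bound, put $u-1$ always-relevant items at the top of each list in the preceding construction. For the upper bound with $\gamma<1/2$, Proposition 4(a) gives (6) with $D_\gamma^{4a-1}$ replaced by $K^{2a-1}(\ln K)^{(2u-3)a}$. The rest of the proof is unchanged. For $\gamma\ge1/2$, thin the clicks to a propensity $\gamma'<1/2$ and let $\gamma'\uparrow1/2$. ∎

### 5.2 How much of the union bound can be avoided?

Estimating each group separately and summing competes with the level $\delta'=\delta/(2K)$, using polynomially many requests. Theorem 1 concerns constant $\delta'$. The next theorem covers the range between them.

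**Theorem 4.** *Fix $\gamma,\delta,b\in(0,1)$. Let $\delta'=K^{-b}$ and $\beta_b=(2a-1-2ab)/(4a-1)$. For large $K$, there is a fair rule that is near-optimal once*

$$
m\ge\exp\bigl(C(K^{\beta_b}+\ln K)\ln K\bigr)\ln(t^{\max}/\alpha).
$$

*If $\beta_b>0$, the conclusion of Theorem 1(2) holds for $m\le\exp(cK^{\beta_b}/\ln K)$.*

Thus quasi-polynomial data reduces the loss from $K$ to $K^{1-1/(2a)}$. Every smaller power of $K$ requires stretched-exponential data.

*Proof.* Put $\kappa=2\delta'/\delta$ and $F=1-\mathbb E(1-\kappa)^S$, so that $\kappa\rho\le F\le\rho$. Use rule (2) with an upper confidence bound on $F$, acceptance level $2\delta'$ and $\varepsilon=\delta'/5$. On the confidence event, accepted policies have $\rho\le\delta$. Under (3), all policies with $\rho\le\delta'$ are also accepted.

Let $Y_j$ be $\kappa$ times the single-group estimator with bias $4d_j^2/(\kappa K)$. Dropping the logarithmic gain in (6) gives

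$$
\operatorname{Var}Y_j\le C(d_j^3/K)(K^{\beta_b}/d_j)^{4a-1}.
$$

Take $D=C\max\{1,K^{\beta_b}\}$ and $\lambda_j=(4a-1)j\ln2$. The required biases tend to zero, so Proposition 4 applies. Proposition 1 then holds with $T=O(D+\ln K)$, which proves the upper bound.

For the lower bound, now $A=\Theta(K^b)$. With $d=\lfloor cK^{\beta_b}/\ln K\rfloor$,

$$
eKh(Ad^2/K)/d\le C(d/K^{\beta_b})^{4a-1}(\ln K)^a\le1/e.
$$

The proof of Theorem 1(2) applies. ∎

### 5.3 What if the groups overlap?

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $0<\delta'<\delta<1$, and let all propensities equal $\gamma$. For any candidate set with $K$ overlapping groups, $m^\star\le e^{C\sqrt K}$. For large $K$, some candidate set has $m^\star\ge e^{c\sqrt K}$.*

The proof is in Appendix D. The upper bound does not depend on the number of candidates. The lower bound uses exponentially many.

## 6 Conclusion

We determined the amount of click data needed to select near-optimal candidate sets that rarely leave any group without a relevant item. It is stretched-exponential in the number of groups, with an exponent that depends on the propensity. For general click models, it is governed by the difficulty of detecting rare failures in one group. The results show that the expectation guarantee of [1] cannot be strengthened to a near-optimal per-request guarantee at polynomial cost without further assumptions or stronger feedback.

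Our results are statistical. We have not optimized the constants, and we do not claim that the minimization in (2) is efficient. For channels without power-law behavior, the bounds in Theorem 2 differ by a factor of $\sqrt{\ln K}$ and by the constant cutoff in $\Phi$.

## A Proof of Proposition 1

Let $\omega=1/(C_0T)$, where $C_0$ is a large absolute constant, and put $r=1-\omega$. We work on the circle $z=re^{i\varphi}$, $|\varphi|\le\pi$. The *arc* is the part with $|\varphi|\le\omega$. Write $\tau=1-z$.

**The estimator.** Define

$$
n_j=\lfloor\lambda_j\rfloor+1,\qquad \xi(z)=\frac{\tau}{6\omega+(1-6\omega)\tau},\qquad b_j(z)=\bigl(1-\xi(z)^{n_j}\bigr)^3.
$$

These functions are analytic on the closed unit disc, with $\xi(0)=1$ and $b_j(0)=0$. From the statistics of group $g$, form

$$
Y^g(z)=Y_0+\sum_{j=1}^J(1-b_j(z))(Y_j-Y_{j-1})=Y_J-\sum_{j=1}^Jb_j(z)(Y_j-Y_{j-1}). \tag{7}
$$

Let $Z(z)=\prod_g(1-\tau Y^g(z))$. Fix a state vector and put $G(z)=\mathbb EZ(z)$. By conditional independence, $G$ is the product of the means of the factors.

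A starved group contributes $1-\kappa+\kappa z$ to this product. At $z=0$, every other group contributes a number within $4d_J^2/K$ of $1$. Hence

$$
|G(0)-(1-\kappa)^S|\le e^{\varepsilon/4}-1\le\varepsilon/2. \tag{8}
$$

**Bounds on $b_j$.** Since $\operatorname{Re}\tau\ge0$, the denominator of $\xi$ has modulus at least $\max\{6\omega,(1-6\omega)|\tau|\}$. Therefore $|\xi|\le(1-6\omega)^{-1}$ and $|1-\xi|\le12\omega/|\tau|$. As $n_j\le T$, we have $|\xi|^k\le2$ for all $k\le n_j$. Consequently,

$$
|b_j|\le\min\{3,R_j/|\tau|\}^3,\qquad R_j:=24n_j\omega.
$$

On the circle, $|\tau|\ge|\varphi|/3$. This gives $|\tau b_j|\le9\min\{R_j,R_j^3/\varphi^2\}$, and so

$$
\frac1{2\pi}\int_{-\pi}^{\pi}|\tau b_j|\,d\varphi\le6R_j^2. \tag{9}
$$

On the arc, $|\tau|\le2\omega$ and $|\xi|\le1/3$. There we have

$$
|1-b_j|\le7\cdot3^{-n_j}\le7e^{-\lambda_j/2}. \tag{10}
$$

**The mean on the circle.** Put

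$$
B(z)=|\tau|\Bigl(4d_J^2+20\sum_{j=1}^Jd_j^2|b_j(z)|\Bigr).
$$

By (4) and the second form of (7), a group that is not starved has $|\tau\,\mathbb EY^g(z)|\le B(z)/K$. The factor of a starved group has modulus at most $1-\kappa\omega$. Thus $|G|\le e^B$ on the circle. By (9) and $n_j\le1+\lambda_j$,

$$
\frac1{2\pi}\int_{-\pi}^{\pi}B\,d\varphi\le8d_J^2+C\omega^2\sum_{j=1}^Jd_j^2n_j^2\le\frac12+C\omega^2T^2\le1. \tag{11}
$$

On the arc, we also have $B\le C\omega D^2\le D$.

**The second moment on the arc.** Apply the triangle inequality for standard deviations to the first form of (7). Use (4), (10) and $\lambda_{j-1}\le\lambda_j$, and sum the resulting geometric series. The standard deviation of $Y^g(z)$ is then at most $150\sqrt{\kappa D}$ for a starved group, and at most $150\sqrt{D^3/K}$ otherwise.

For a starved group, it follows that

$$
\mathbb E|1-\tau Y^g(z)|^2\le(1-\kappa\omega)^2+300^2\kappa\omega^2D\le1.
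$$

For any other group,

$$
\mathbb E|1-\tau Y^g(z)|^2\le(1+D/K)^2+300^2\omega^2D^3/K\le e^{3D/K}.
$$

Multiplying over groups gives $\mathbb E|Z(z)|^2\le e^{3D}$ on the arc.

**Continuation to zero.** Define $\chi(\varphi)=-B(re^{i\varphi})-\ln(2/\varepsilon)$ off the arc. On the arc, let $\chi$ equal the constant $L$ that makes its mean over the circle zero. By (11),

$$
L\le\frac\pi\omega\bigl(1+\ln(2/\varepsilon)\bigr).
$$

The outer function

$$
Q(z)=\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{re^{i\varphi}+z}{re^{i\varphi}-z}\,\chi(\varphi)\,d\varphi\right)
$$

is bounded and analytic in $|z|<r$. It has $Q(0)=1$ and boundary modulus $e^\chi$ almost everywhere. It does not depend on the states. Set

$$
H=\operatorname{Re}\frac1{2\pi}\int_{-\omega}^{\omega}Q(re^{i\varphi})Z(re^{i\varphi})\,d\varphi.
$$

The mean of $QG$ over the whole circle is the real number $G(0)$. Off the arc, $|QG|\le\varepsilon/2$. Hence $|\mathbb EH-G(0)|\le\varepsilon/2$, which together with (8) proves the bias bound. Finally, Cauchy–Schwarz gives

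$$
\mathbb EH^2\le e^{2L+3D}\le\exp\bigl(CT\ln(2/\varepsilon)\bigr). \qquad\blacksquare
$$

## B Proof of Proposition 3

Put $k=\sqrt{h(\eta)}/(3\eta)$ and consider the seminorm

$$
\mathcal N(Y)=\frac1{4\eta}\max_{\theta\ne0}|\mathbb E_\theta Y|+k\Bigl(\max_{\theta\ne0}\mathbb E_\theta Y^2+\eta\,\mathbb E_0Y^2\Bigr)^{1/2}.
$$

If some $Y$ has $\mathbb E_0Y>\mathcal N(Y)$, scaling it to $\mathbb E_0Y=1$ proves the claim. Suppose there is no such $Y$.

By the Hahn–Banach theorem, we can write $\mathbb E_0Y=\sum_{\theta\ne0}\nu(\theta)\mathbb E_\theta Y+L(Y)$. Here $\|\nu\|_1\le1/(4\eta)$, and $L$ is a linear functional bounded by the second term of $\mathcal N$. There is then a distribution $\pi$ on the nonzero states with

$$
|L(Y)|\le k\|Y\|\quad\text{for all }Y,\qquad \|Y\|^2:=\mathbb E_\pi Y^2+\eta\,\mathbb E_0Y^2.
$$

This is trivial if $L=0$. Otherwise it follows from the minimax theorem on $\{Y:L(Y)=1\}$, since $\|Y\|^2$ is convex in $Y$ and affine in $\pi$, which ranges over a simplex.

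Let $\nu'=\nu+L(1)\pi$. Since $L(1)=1-\sum_\theta\nu(\theta)$, the signed measure $\nu'$ has total mass $1$ and norm at most $2\|\nu\|_1+1$. Its positive part therefore has mass $\sigma\le\|\nu\|_1+1\le1/(2\eta)$. Moreover,

$$
|\mathbb E_0Y-\mathbb E_{\nu'}Y|=|L(Y)-L(1)\mathbb E_\pi Y|\le3k\|Y\|.
$$

With $e_0$ the point mass at $0$, define the probability distributions

$$
\mu=\eta\nu'_++(1-\eta\sigma)\pi,\qquad \mu'=\eta e_0+\eta\nu'_-+(1-\eta\sigma)\pi.
$$

They are feasible in the definition of $h(\eta)$. They also satisfy $\mu'-\mu=\eta(e_0-\nu')$ and $\mu+\mu'\ge\pi+\eta e_0$.

Take $Y=(W\mu'-W\mu)/(W\mu'+W\mu)$, with $0/0=0$, and write $\Delta=\Delta(W\mu,W\mu')$. Then $\|Y\|^2\le2\Delta$, and

$$
2\Delta=\mathbb E_{\mu'}Y-\mathbb E_\mu Y\le3\eta k\sqrt{2\Delta}.
$$

Thus $\Delta\le h(\eta)/2$, which contradicts the definition of $h(\eta)>0$. ∎

## C Proof of Proposition 4

Let $v(w)=(1+w)/(1-w)$. On the unit circle, $v(e^{i\varphi})=i\cot(\varphi/2)$. On the circle $\Gamma$ given by $w=1-\gamma+\gamma e^{i\varphi}$, we have $v=a+(i/\gamma)\cot(\varphi/2)$. The region between the two circles contains $0$, and $0\le\operatorname{Re}v\le a$ there. Throughout, $\ell$ is a large parameter.

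**An oscillatory integral.** Suppose $F\in C^1[0,2\pi]$ and $F(\pi)=0$. Then, uniformly in real $N$,

$$
\left|\int_0^{2\pi}F(\varphi)e^{i(N\varphi+\ell\cot(\varphi/2))}\,d\varphi\right|\le C\ell^{-1/2}\|F'\|_\infty. \tag{12}
$$

We use van der Corput's lemma [20]: if the second derivative of a real phase has modulus at least $\sigma$ on an interval, then the integral over that interval is at most $C\sigma^{-1/2}(\sup|F|+\int|F'|)$.

Here the second derivative has modulus at least $\ell|\varphi-\pi|/(2\pi)$. Each of the two intervals with $y\le|\varphi-\pi|\le2y$ therefore contributes at most $C(\ell y)^{-1/2}y\|F'\|_\infty$. Summing over $y=\pi/2,\pi/4,\dots$ proves (12).

**Part (a).** Let $V(w)=(1+w)(1-2\gamma-w)$. Let $p$ be the Taylor polynomial of degree $u-1$ at zero of

$$
\frac{e^{-\ell(v(w)-1)}}{(1-w)V(w)}.
$$

Its coefficients are $O(\ell^{u-1})$. Put $k(w)=e^{\ell(v(w)-1)}V(w)p(w)w^{-u}$. Then $w^uk(w)=(1-w)^{-1}+O(w^u)$, so the residue of $w^Nk(w)$ at zero is $\mathbf 1\{N<u\}$. Define

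$$
Y(x)=-\frac1{2\pi i}\oint_\Gamma\left(\frac{w-1+\gamma}{\gamma}\right)^xk(w)\,dw,
$$

which is real by conjugation symmetry.

The function $k$ is bounded near the tangency point $w=1$ within the region between the circles, so the residue theorem applies to that region. Together with the binomial generating function, it gives

$$
\mathbb EY(\mathrm{Bin}(N,\gamma))=\mathbf 1\{N<u\}-\frac1{2\pi i}\oint_{|w|=1}w^Nk(w)\,dw.
$$

On each circle, $V$ vanishes at $\varphi=\pi$. Applying (12) to both circles shows that the bias is at most $C\ell^{u-3/2}e^{-\ell}$ and that $|Y|\le C\ell^{u-3/2}e^{(a-1)\ell}$.

The binomial transition matrix on $\{0,\dots,u-1\}$ is triangular and invertible. Hence $|Y(x)-1|\le C\ell^{u-3/2}e^{-\ell}$ for $x<u$. Resetting these values to $1$ changes both bounds only by constant factors. Choosing $\ell=\ln(1/\eta)+(u-3/2)\ln\ln(1/\eta)+C'$, with $C'$ a large constant, proves (a).

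**Part (b).** Let $r=1-1/\ell$ and

$$
f(w)=(1-w)^2e^{-\ell v(rw)}=\sum_{N\ge0}\psi_Nw^N.
$$

Then $\psi_0=e^{-\ell}$ and $\sum_N\psi_N=0$. Since $|f|\le9$ for $|w|<1/r$, we have $|\psi_N|\le9r^N$. On the unit circle, $|1-w|\le2|1-rw|$, so $|f|\le4$ and $|f'|\le4+8\ell$. Cauchy–Schwarz and Parseval's identity give

$$
\|\psi\|_1^2\le\sum_N\frac1{1+N^2/\ell^2}\cdot\sum_N(1+N^2/\ell^2)\psi_N^2\le C\ell.
$$

The generating function of $W\psi$ is $f(1-\gamma+\gamma\zeta)$. For $|\zeta|\le1/r$, the point $r(1-\gamma+\gamma\zeta)$ lies in the disc with diameter $[x_0,1]$, where $x_0=1-2\gamma-(1-\gamma)/\ell$, and it stays away from $1$. On this disc, $\operatorname{Re}v\ge v(x_0)\ge a-C/\ell$. Parseval's identity at radius $1/r$ yields

$$
\sum_x(W\psi)(x)^2r^{-2x}\le Ce^{-2a\ell}. \tag{13}
$$

Let $\mu_0$ be the law of $\max\{1,N\}$, where $N$ is geometric on $\{0,1,\dots\}$ with mean $\ell/\gamma$. Thinning $N$ gives a geometric variable with mean $\ell$. Hence

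$$
W\mu_0(x)\ge(1-\gamma)\frac{\ell^x}{(1+\ell)^{x+1}}\ge\frac{r^{2x}}{4\ell}.
$$

Choose $\sigma=C_1\sqrt\ell\ge\|\psi\|_1$, with $C_1\ge1$, and set

$$
\mu=\frac{\psi_-}{\sigma}+\left(1-\frac{\|\psi_-\|_1}{\sigma}\right)\mu_0,\qquad \mu'=\mu+\frac\psi\sigma.
$$

Both are probability distributions and both dominate $\mu_0/2$. They have $\mu(0)=0$ and $\mu'(0)=e^{-\ell}/\sigma$. By (13),

$$
\Delta(W\mu,W\mu')\le C\ell\sigma^{-2}e^{-2a\ell}\le Ce^{-2a\ell}.
$$

For $t\ge C\ell^2$, each distribution has mass at most $e^{-2a\ell}$ above $t$. Move this mass to $t$. The triangle inequality for the Hellinger distance preserves the last bound up to a constant. Finally, choose $\ell$ so that $e^{-\ell}/\sigma=\eta$. Then $\ell\le\ln(1/\eta)$ and $e^{-2a\ell}=(C_1^2\eta^2\ell)^a$, which proves (b). ∎

## D Proof of Theorem 5

**Upper bound.** Let $y_g$ be the starvation indicator of group $g$, so that $\prod_g(1-(1-z)y_g)=z^S$. Put $\omega=K^{-1/2}$ and $\varepsilon=(\delta-\delta')/10$. As in Appendix A, there is an outer function $Q$ on the unit disc with $Q(0)=1$, boundary modulus $\varepsilon$ for $|\varphi|>\omega$, and boundary modulus at most $\varepsilon^{-\pi/\omega}$ elsewhere. The multilinear polynomial

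$$
p(y)=\operatorname{Re}\frac1{2\pi}\int_{-\omega}^{\omega}Q(e^{i\varphi})\prod_g\bigl(1-(1-e^{i\varphi})y_g\bigr)\,d\varphi
$$

is within $\varepsilon$ of $\mathbf 1\{S=0\}$. The absolute values of its coefficients sum to at most $\varepsilon^{-\pi/\omega}(1+\omega)^K\le e^{C_1\sqrt K}$.

Each monomial indicates that a union of groups contains no relevant candidate. By Section 4.5, the click count of that union gives an estimator of the monomial with bias at most $\varepsilon e^{-C_1\sqrt K}$ and magnitude $e^{O(\sqrt K)}$. Substituting these estimators into $p$ gives a statistic with bias at most $2\varepsilon$ and magnitude $e^{O(\sqrt K)}$. Averaging it over requests gives the test.

**Lower bound.** Let $d=\lfloor c_1\sqrt K\rfloor$, with $c_1$ small enough that $1+Ad^2/K\le2/(1+\gamma)$. The candidates are the pairs $(i,I)$ with $i\in[d]$ and $I\subseteq[K]$. Candidate $(i,I)$ belongs to the groups in $I$. Generate a request as follows.

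1. Draw $x$ from $\pi_0$ or $\pi_1$ of Lemma 1, and put $y=1+x\,x_\delta/K$.
2. Draw $(w_1,\dots,w_d)$ uniformly from the probability simplex.
3. Independently assign each group to $i$ with probability $w_i/y$, and leave it unassigned otherwise.
4. Make exactly the candidates $(i,I_i)$ relevant, where $I_i$ is the set of groups assigned to $i$.

A group is starved exactly when it is unassigned. Under $\pi_0$, we have $\rho\le\delta'$. Under $\pi_1$, we have $\rho\ge1-(1+x_\delta/K)^{-K}>\delta$ for large $K$.

Let $E\subseteq[d]$ index the clicked candidates, and put $V=\sum_{i\in E}w_i/y$. Given $E$, the relative proportions of $(w_i)_{i\in E}$ are independent of their sum. The law of the feedback given $(E,V)$ therefore does not depend on $x$, and it suffices to compare the laws of $(E,V)$.

Given $|E|=k\in[1,d-1]$, the density of $V$ is a constant depending on $k$ and $d$, times

$$
y^kV^{k-1}(1-yV)^{d-k-1}\,\mathbf 1\{yV<1\}.
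$$

For $V<(1+\gamma)/2$, this is a polynomial in $x$ of degree less than $d$. Its averages under $\pi_0$ and $\pi_1$ thus agree. If $k=0$ then $V=0$, and if $k=d$ then $V\ge(1+\gamma)/2$. The total variation distance is therefore at most

$$
\Pr\Bigl(\sum_{i\in E}w_i\ge\frac{1+\gamma}2\Bigr)=\Pr\Bigl(\sum_{i=1}^d\Bigl(\mathbf 1\{i\in E\}-\frac{1+\gamma}2\Bigr)X_i\ge0\Bigr),
$$

where the $X_i$ are independent standard exponential variables. The summands are independent and identically distributed, with negative mean and a finite moment generating function near zero. Chernoff's bound makes this probability at most $e^{-cd}$. Hence $m^\star\ge e^{cd}/3$. ∎
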